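\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{A Direct Proof of the General $H$-theorem\\ for Master Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gorban's general $H$-theorem describes the convex functions that do not increase along the positive solutions of any master equation with a given positive equilibrium. They are the functions that do not increase when one pair of states is equilibrated. The original proof splits a Markov chain into cycles and then, by induction, into reversible pairs. We give a proof of a few lines that uses no decomposition and no smoothness. The pair condition orders the coordinates of a subgradient like the ratios $p_i/p_i^*$, and a classical area inequality, summed over the transitions, gives the result. The argument extends to generalized mass action law kinetics with complex balance if the pair condition holds for all pairs of complexes in each linkage class. A four-state example shows that the condition for the reactions of the mechanism alone is insufficient. For locally Lipschitz kinetics, convexity may be replaced by continuity and directional quasiconvexity.
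\end{abstract}

\section{The Problem}

Since the works of R\'enyi \cite{Renyi}, Csisz\'ar \cite{Csiszar} and Morimoto \cite{Morimoto} it has been known that every convex function $h$ of one variable provides a Lyapunov function
\begin{equation}\label{fdiv}
H_h(P)=\sum_i p_i^*\,h\!\left(\frac{p_i}{p_i^*}\right)
\end{equation}
for all continuous time Markov chains with the positive equilibrium $P^*$. These $f$-divergences are not the only such functions. Gorban \cite[Theorem~1]{Gorban2014} found all the convex ones. His \emph{general $H$-theorem} says that a convex $H$ qualifies exactly when, on each segment along which only two probabilities $p_i,p_j$ vary, it attains its minimum at the partial equilibrium $p_i/p_i^*=p_j/p_j^*$.

For reversible chains this is easy, because the entropy production is a sum over pairs of states. The difficulty is to remove detailed balance. In \cite{Gorban2014} this is done with the \emph{decomposition theorem} of \cite{Gorban2013}: at any fixed distribution, the velocity of a general chain is the velocity of some reversible chain with the same equilibrium. To prove it, one shows that every transition lies on a cycle, identifies the extreme rays of the cone of chains with the simple cycles, and shortens a cycle inductively by splitting off reversible pairs. The later accounts \cite{Gorban2019,Mirkes} rely on the same reduction.

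There are other ways to compare general and reversible kinetics. Siegel and Johnston \cite{SiegelJohnston} and Craciun \cite{Craciun} combine cycles with an ordering of the vertices. M\"uller \cite{Muller} avoids cycles: he orders the vertices, factors the graph Laplacian through the incidence matrix of the resulting path, and proves that the middle factor is nonnegative. Lostaglio and Korzekwa \cite{LK} use the theory of thermomajorization to reproduce any Markov evolution by a sequence of two-state relaxations.

We show that no comparison with reversible kinetics is needed. Let $x_i=p_i/p_i^*$, let $w_{ij}$ be the equilibrium fluxes, and let $g$ be the gradient of $H$ at $P$. If $h$ is a primitive of the step function $s\mapsto\max\{g_k \mid x_k\le s\}$, then the condition on partial equilibria gives, term by term,
\[
\frac{\D H}{\D t}=\sum_{i,j}w_{ij}\,g_i\,(x_j-x_i)\le\sum_{i,j}w_{ij}\bigl(h(x_j)-h(x_i)\bigr)=0 .
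\]
For nonsmooth $H$ any subgradient serves as $g$.

The ingredients are old. The cancellation on the right is the one in Morimoto's $H$-theorem, where $h$ is given in advance. The estimate of each term is the \emph{area inequality} of control theory \cite{ZamesFalb,Turner}. The summed estimate, Lemma~\ref{lem} below, is a rearrangement inequality of Willems and Brockett \cite{WillemsBrockett}, who derived it from the theorems of Hardy--Littlewood--P\'olya and Birkhoff. It can also be read off from M\"uller's factorization. Our contribution is the observation that Gorban's criterion supplies exactly the hypothesis of this inequality, so that Morimoto's computation proves the general theorem. We have not found this proof in the literature.

Sections~\ref{sec:master} and~\ref{sec:main} contain the complete proof, including that of Lemma~\ref{lem}. The later sections treat examples and the two extensions stated in the main text of \cite{Gorban2014}. For nonlinear kinetics with complex balance we impose the criterion on more pairs of complexes than \cite[Theorem~4]{Gorban2014} does, and we show that the statement is false without some such change. For the extension to continuous, directionally quasiconvex functions we assume locally Lipschitz kinetics, which is automatic for master equations.

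\section{Two Forms of Master Equation and the Ordering Lemma}\label{sec:master}

Let $A_1,\ldots,A_n$ be the states, $\Delta_n$ the simplex of distributions, and $\Delta_n^+$ the set of positive distributions. We write $(\cdot,\cdot)$ for the standard inner product and $e_i$ for the coordinate vectors. If $q_{ij}\ge0$ is the rate constant of $A_j\to A_i$ and $q_{ii}=0$, the master equation is
\begin{equation}\label{master}
\frac{\D p_i}{\D t}=\sum_j(q_{ij}p_j-q_{ji}p_i).
\end{equation}
Fix $P^*\in\Delta_n^+$ and put $w_{ij}=q_{ij}p_j^*$ and $x_i=p_i/p_i^*$. The distribution $P^*$ is an equilibrium if and only if
\begin{equation}\label{balance}
\sum_j w_{ij}=\sum_j w_{ji}\quad\text{for all }i .
\end{equation}
In this case (\ref{master}) becomes
\begin{equation}\label{master2}
\frac{\D p_i}{\D t}=\sum_j w_{ij}(x_j-x_i).
\end{equation}
\emph{Detailed balance} is the stronger condition $w_{ij}=w_{ji}$. We assume nothing about the connectivity of the chain.

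\begin{lemma}[Ordering lemma]\label{lem}
Let the numbers $w_{ij}\ge0$ satisfy (\ref{balance}), and let $x,g\in\R^n$ be such that
\begin{equation}\label{order}
x_i<x_j\ \Longrightarrow\ g_i\le g_j .
\end{equation}
Then $\sum_{i,j}w_{ij}\,g_i\,(x_j-x_i)\le0$.
\end{lemma}

\begin{proof}
For $s\ge\min_kx_k$ put $G(s)=\max\{g_k\mid x_k\le s\}$, and let $h$ be an indefinite integral of this step function. To the right of $x_i$ we have $G\ge g_i$ by definition. To the left of $x_i$ we have $G\le g_i$ by (\ref{order}). Hence, for either sign of $x_j-x_i$,
\begin{equation}\label{area}
g_i\,(x_j-x_i)\le\int_{x_i}^{x_j}G(s)\,\D s=h(x_j)-h(x_i).
\end{equation}
Multiply by $w_{ij}$ and sum. On the right, the coefficient of each $h(x_k)$ is zero by (\ref{balance}).
\end{proof}

\section{General $H$-Theorem}\label{sec:main}

Let $H:\Delta_n^+\to\R$ be convex. As in \cite{Gorban2014}, we call $H$ a \emph{Lyapunov function} for a master equation if $H(P(t))$ is nonincreasing for every solution in $\Delta_n^+$. We use two textbook facts \cite[Theorems~10.4 and~23.4]{Rockafellar}. A finite convex function on a relatively open convex set is locally Lipschitz, and at each point $P$ it has a subgradient, that is, a vector $g$ with
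\begin{equation}\label{subgrad}
H(P')-H(P)\ge(g,P'-P)\quad\text{for all }P' .
\end{equation}

For $i\ne j$ consider the segment of distributions that agree with $P$ outside the coordinates $i,j$. Its \emph{partial equilibrium}, the point with $x_i=x_j$, is
\begin{equation}\label{pi}
\pi_{ij}P=P+c_{ij}(x_j-x_i)(e_i-e_j),\qquad c_{ij}=\frac{p_i^*p_j^*}{p_i^*+p_j^*}>0 .
\end{equation}
It is positive if $P$ is, and it is the same for all $P$ on the segment. So the requirement that it minimize $H$ on the segment can be written as follows.

\begin{definition}[Partial equilibria criterion \cite{Gorban2014}]
The function $H$ satisfies the partial equilibria criterion with the equilibrium $P^*$ if
\begin{equation}\label{PEC}
H(\pi_{ij}P)\le H(P)\quad\text{for all }P\in\Delta_n^+\text{ and }i\ne j .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:nec}
If a convex $H$ is a Lyapunov function for all master equations with equilibrium $P^*$ and detailed balance, then (\ref{PEC}) holds.
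\end{proposition}

\begin{proof}
Take $w_{ij}=w_{ji}=c_{ij}$ and let all other fluxes vanish. The equation is $\dot P=\pi_{ij}P-P$, and its solution starting at $P$ is $\pi_{ij}P+e^{-t}(P-\pi_{ij}P)$. Let $t\to\infty$ and use the continuity of $H$.
\end{proof}

\begin{proposition}\label{prop:suf}
If a convex $H$ satisfies (\ref{PEC}), then it is a Lyapunov function for all master equations with equilibrium $P^*$.
\end{proposition}

\begin{proof}
Let $g$ be a subgradient of $H$ at a point $P=P(t)$ of a solution. By (\ref{PEC}), (\ref{subgrad}) and (\ref{pi}),
\[
0\ge H(\pi_{ij}P)-H(P)\ge c_{ij}(x_j-x_i)(g_i-g_j).
\]
This is (\ref{order}), so $(g,\dot P)\le0$ by (\ref{master2}) and Lemma~\ref{lem}. By (\ref{subgrad}), the function $\tau\mapsto H(P(\tau))-(g,P(\tau))$ has a minimum at $\tau=t$. Thus $\D H/\D t=(g,\dot P)\le0$ wherever this derivative exists. Being locally Lipschitz, $H(P(t))$ is nonincreasing.
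\end{proof}

We have proved the general $H$-theorem.

\begin{theorem}[Gorban]\label{thm:main}
For $P^*\in\Delta_n^+$ and a convex function $H:\Delta_n^+\to\R$ the following are equivalent:
\begin{enumerate}
\item[(a)] $H$ satisfies the partial equilibria criterion with the equilibrium $P^*$;
\item[(b)] $H$ is a Lyapunov function for all master equations with equilibrium $P^*$;
\item[(c)] $H$ is a Lyapunov function for all master equations with equilibrium $P^*$ and detailed balance.
\end{enumerate}
\end{theorem}

Boundary distributions can be included whenever the boundary values of $H$ are tied to the interior ones. Suppose that $H$ is convex and lower semicontinuous on $\Delta_n$, with the value $+\infty$ allowed on the boundary. Put $P_\varepsilon=(1-\varepsilon)P+\varepsilon P^*$. Semicontinuity and convexity give $H(P_\varepsilon)\to H(P)$ as $\varepsilon\downarrow0$. If $T$ is one of the maps $\pi_{ij}$ or the time-$t$ map of a master equation with equilibrium $P^*$, then $T$ is linear and fixes $P^*$, so $TP_\varepsilon=(TP)_\varepsilon$. Hence the inequality $H\circ T\le H$ extends from $\Delta_n^+$ to $\Delta_n$, and Theorem~\ref{thm:main} holds on the closed simplex.

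The decomposition theorem was not used above. It follows from the same lemma.

\begin{corollary}[Decomposition theorem \cite{Gorban2013}]
At any given $P$, the velocity $v$ of a master equation with equilibrium $P^*\in\Delta_n^+$ is also the velocity of one with the same equilibrium and detailed balance.
\end{corollary}

\begin{proof}
The velocities under detailed balance are the nonnegative combinations of the vectors $(x_j-x_i)(e_i-e_j)$. If $v$ were outside this closed convex cone, separation would give a vector $g$ with $(g,v)>0$ and $(x_j-x_i)(g_i-g_j)\le0$ for all $i,j$. Lemma~\ref{lem} excludes this.
\end{proof}

\section{Examples}

For an $f$-divergence (\ref{fdiv}), the criterion (\ref{PEC}) is Jensen's inequality for two points. The proof above shows that, to first order, this is the only example. Extend $G$ to the left by the constant $\min_kg_k$. Then $h$ is convex on $\R$, and (\ref{area}) holds with any real number in place of $x_j$. Therefore every subgradient at $P\in\Delta_n^+$ of a convex function satisfying (\ref{PEC}) is also a subgradient at $P$ of some $H_h$. Here $h$ depends on the point and on the subgradient.

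The two counterexamples of \cite{Gorban2014} are visible from their gradients. The squared Euclidean distance to $P^*$ has $g_i=2p_i^*(x_i-1)$, and the Itakura--Saito distance $\sum_i(x_i-\ln x_i-1)$ has $g_i=(1-1/x_i)/p_i^*$. Let $n\ge3$ and $p_i^*\ne p_j^*$. At a partial equilibrium with $x_i=x_j\ne1$, both have $g_i\ne g_j$. Such a point is not a minimizer on its segment, so neither distance satisfies the criterion.

\section{General $H$-Theorem for Nonlinear Kinetics}

\subsection{Generalized Mass Action Law}

A reaction mechanism is a directed graph whose vertices are distinct vectors $y_1,\ldots,y_q\in\R^n$, the \emph{complexes}. Its weakly connected components are the \emph{linkage classes}. The composition vector $N$ ranges over a compact convex set $U\subset\R^n$ with relative interior $D$. For every reaction $y_j\to y_i$, the vector $y_i-y_j$ is assumed parallel to the affine hull of $U$.

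In this section $H$ is a fixed thermodynamic potential. It is convex and continuous on $U$ and continuously differentiable in a neighbourhood of $D$. The \emph{Boltzmann factors} are $x_j=\exp\bigl((y_j,\nabla H(N))\bigr)$. The generalized mass action law (GMAL) equations are
\begin{equation}\label{GMAL}
\frac{\D N}{\D t}=V\sum_{i,j}\varphi_{ij}\,x_j\,(y_i-y_j).
\end{equation}
The volume $V$ is a positive continuous function of $N$, and the \emph{kinetic factor} $\varphi_{ij}\ge0$ vanishes unless $y_j\to y_i$ is a reaction.

Detailed balance means $\varphi_{ij}=\varphi_{ji}$. \emph{Complex balance} means that $\varphi$ satisfies (\ref{balance}). Under complex balance, (\ref{GMAL}) takes the form
\begin{equation}\label{GMAL2}
\frac{\D N}{\D t}=V\sum_{i,j}\varphi_{ij}\,(x_j-x_i)\,y_i .
\end{equation}
A Lyapunov function is now a function that does not increase along the solutions in $D$.

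\subsection{General $H$-Theorem for GMAL}

\begin{definition}[Partial equilibria criterion for a pair of complexes]
Let $y_i\ne y_j$ belong to one linkage class. A function $F$ on $U$ satisfies the criterion for this pair if, on every segment $(X+\R(y_i-y_j))\cap U$ with $X\in D$, each minimizer of $H$ is a minimizer of $F$.
\end{definition}

\begin{theorem}\label{thm:GMAL}
Let $F$ be convex and continuous on $U$.
\begin{enumerate}
\item[(i)] Let the mechanism be reversible. If $F$ satisfies the criterion for the two complexes of every reaction, then it is a Lyapunov function for all systems (\ref{GMAL}) with detailed balance. The converse holds if $H$ is strictly convex.
\item[(ii)] If $F$ satisfies the criterion for every two complexes in the same linkage class, then it is a Lyapunov function for all systems (\ref{GMAL}) with complex balance.
\end{enumerate}
\end{theorem}

\begin{proof}
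Suppose that the criterion holds for $y_i,y_j$ and that $x_i<x_j$ at $N\in D$. Then $(\nabla H(N),y_i-y_j)<0$, so the minimizers of $H$ on the segment through $N$ lie strictly ahead of $N$ in the direction $y_i-y_j$. Hence
\begin{equation}\label{step}
F\bigl(N+s(y_i-y_j)\bigr)\le F(N)\quad\text{for some }s>0 .
\end{equation}
Let $\xi$ be a subgradient of $F$ at $N$ and put $g_k=(\xi,y_k)$. By (\ref{step}), $g_i\le g_j$. Apply Lemma~\ref{lem} to each reversible reaction in case (i), and to each linkage class in case (ii). By (\ref{GMAL2}), the sum of these inequalities is
\begin{equation}\label{sum}
(\xi,\dot N)=V\sum_{i,j}\varphi_{ij}\,g_i\,(x_j-x_i)\le0 .
\end{equation}
As in Proposition~\ref{prop:suf}, $F(N(t))$ is nonincreasing.

For the converse in (i), keep just one reversible reaction. Let $I$ be one of its segments and $M$ the unique minimizer of $H$ on $I$. The interior points of $I$ lie in $D$. At each of them other than $M$, the velocity is nonzero and directed towards $M$. The velocity is continuous, so a solution starting at such a point $N$ passes through all points between $N$ and $M$. By continuity of $F$, we get $F(M)\le F(N)$ for all $N\in I$.
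\end{proof}

The proof of sufficiency works for any representation of $\varphi$ as a sum of nonnegative matrices satisfying (\ref{balance}). The criterion is needed only for pairs of complexes that occur in the same summand.

\subsection{The Reactions of the Mechanism Are Not Enough}

Theorems~2 and~4 of \cite{Gorban2014}, restated in \cite{Gorban2019,Mirkes}, compare detailed and complex balance for one and the same mechanism. They would give (ii) under the hypothesis of (i). However, the induction that shortens a cycle introduces a chord, and the chord need not be a reaction of the mechanism. This does no harm to Theorem~\ref{thm:main}, where all pairs are available. For a fixed mechanism it matters.

\begin{proposition}\label{prop:counter}
Consider the mechanism $A_1\rightleftharpoons A_2\rightleftharpoons A_3\rightleftharpoons A_4\rightleftharpoons A_1$ with $U=\Delta_4$, $V=1$ and $H=\sum_ip_i(\ln p_i-1)$. There is a continuous convex function that satisfies the criterion for all four reversible reactions and is not a Lyapunov function for some system with this mechanism and complex balance.
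\end{proposition}

\begin{proof}
Here $x_i=p_i$, $P^*=(\frac14,\frac14,\frac14,\frac14)$, and $\pi_{ij}$ replaces $p_i$ and $p_j$ by their mean. With the Euclidean norm, put
\[
a=p_3-p_2,\quad b=p_4-p_1,\quad r=\sqrt{3/2}\,\|P-P^*\|,\qquad F=\max\{a+b,\;a,\;b,\;r\}.
\]
The function $F$ is convex and nonnegative, and no $\pi_{ij}$ increases $r$. The maps $\pi_{23}$ and $\pi_{41}$ send $(a,b)$ to $(0,b)$ and $(a,0)$. The maps $\pi_{12}$ and $\pi_{34}$ preserve $a+b$ and turn each of $a,b$ into a form $\pm\bigl(p_k-\frac12(p_l+p_m)\bigr)$ with distinct $k,l,m$. Such a form vanishes at $P^*$ and is at most $r$ by the Cauchy--Schwarz inequality. Thus $F\circ\pi_{ij}\le F$ for all four reactions.

The cycle $A_1\to A_2\to A_3\to A_4\to A_1$ with unit kinetic factors is complex balanced. At $P=(0.15,\,0.26,\,0.35,\,0.24)$ we have $a=b=0.09$ and $r^2=0.0303<0.18^2$. So $F=a+b$ near $P$, and at this point
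\[
\frac{\D F}{\D t}=2(p_2-p_4)=0.04>0 .\qedhere
\]
\end{proof}

The strict inequality persists if the four reverse reactions receive a small common kinetic factor. By Theorem~\ref{thm:GMAL}(i), $\D F/\D t\le0$ at $P$ for every system with this mechanism and detailed balance. Hence the two cones of possible velocities differ at $P$.

\section{Generalization: Directional Quasiconvexity}

A function is \emph{quasiconvex in the direction} $\gamma$ if, on each segment parallel to $\gamma$, it does not exceed the larger of its two end values. It is stated in \cite[Section~6]{Gorban2014} that this property, together with continuity, can replace convexity. Such a function may have no subgradients. We apply Lemma~\ref{lem} to a normal of a sublevel set instead, following Bony's nearest point argument for invariant sets \cite{Bony}.

\begin{theorem}\label{thm:quasi}
Theorem~\ref{thm:main} holds for continuous functions on $\Delta_n^+$ that are quasiconvex in all directions $e_i-e_j$. If $V$ and $\nabla H$ are locally Lipschitz on $D$, then Theorem~\ref{thm:GMAL} holds for continuous $F$ that are quasiconvex in the directions $y_i-y_j$ of the pairs named in (i) or (ii), respectively.
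\end{theorem}

\begin{proof}
The proofs of necessity used only continuity of the Lyapunov function. For sufficiency, write both equations as $\dot N=v(N)$ on $D$ and call the function $F$. For master equations this means $D=\Delta_n^+$, $y_i=e_i$, $\varphi=w$ and $V=1$, and (\ref{step}) follows from (\ref{pi}) and (\ref{PEC}). In both cases, quasiconvexity makes (\ref{step}) valid for all sufficiently small $s>0$.

Fix a solution and a time $t_0$. In the affine hull of $D$ take a closed ball $B\subset D$ with centre $N(t_0)$ and radius $3\rho>0$, on which $v$ has a Lipschitz constant $L$. Choose $\delta>0$ such that $\|N(t)-N(t_0)\|\le\rho$ on $[t_0,t_0+\delta]$. On this interval define the Lipschitz function
\[
u(t)=\operatorname{dist}(N(t),K)^2,\qquad K=\{Z\in B\mid F(Z)\le F(N(t_0))\}.
\]

Given $t$, let $Z$ be a point of the compact set $K$ nearest to $N(t)$. Put $\xi=N(t)-Z$ and $g_k=(\xi,y_k)$. Since $\|Z-N(t_0)\|\le2\rho$, the point $Z$ is interior to $B$. Suppose that the criterion holds for $y_i,y_j$ and that $x_i<x_j$ at $Z$. Then $Z+s(y_i-y_j)\in K$ for small $s>0$. These points are no closer to $N(t)$ than $Z$ is, so $(\xi,y_i-y_j)\le0$, that is, $g_i\le g_j$. As in (\ref{sum}), Lemma~\ref{lem} gives $(\xi,v(Z))\le0$.

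We have $u(\tau)\le\|N(\tau)-Z\|^2$, with equality at $\tau=t$. Therefore, for almost every $t$,
\[
u'(t)=2\bigl(\xi,v(N(t))\bigr)\le2\bigl(\xi,v(N(t))-v(Z)\bigr)\le2Lu(t).
\]
Since $u(t_0)=0$, it follows that $u\equiv0$. Thus $F(N(t))\le F(N(t_0))$ on $[t_0,t_0+\delta]$. A continuous function of time with this property at every $t_0$ is nonincreasing.
\end{proof}

\section{Discussion}

The proof of sufficiency in Theorem~\ref{thm:main} uses the criterion once, to order a subgradient, and the balance equation once, to cancel a sum. The graph of transitions plays no role. There are no cycles, extreme rays, induction or matrix factorization, and reducible chains, equal ratios $p_i/p_i^*$ and nonsmooth functions need no separate cases. The decomposition theorem, formerly the main tool, becomes a corollary.

The proof also shows which pairs must be tested. The function $G$ in Lemma~\ref{lem} compares states that need not be joined by a transition. Under detailed balance the sum splits into reversible pairs, and these extra comparisons disappear. Under complex balance, Proposition~\ref{prop:counter} shows that they cannot all be omitted, even for a first order cycle of length four.

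\begin{thebibliography}{99}

\bibitem{Renyi} R\'enyi, A. On measures of entropy and information. In \emph{Proc. 4th Berkeley Symp. Math. Statist. Probab.}, Vol.~1; University of California Press, 1961; pp.~547--561.

\bibitem{Csiszar} Csisz\'ar, I. Eine informationstheoretische Ungleichung und ihre Anwendung auf den Beweis der Ergodizit\"at von Markoffschen Ketten. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} \textbf{1963}, \emph{8}, 85--108.

\bibitem{Morimoto} Morimoto, T. Markov processes and the $H$-theorem. \emph{J. Phys. Soc. Jpn.} \textbf{1963}, \emph{18}, 328--331.

\bibitem{Gorban2014} Gorban, A.N. General $H$-theorem and entropies that violate the second law. \emph{Entropy} \textbf{2014}, \emph{16}, 2408--2432; arXiv:1212.6767.

\bibitem{Gorban2013} Gorban, A.N. Local equivalence of reversible and general Markov kinetics. \emph{Physica A} \textbf{2013}, \emph{392}, 1111--1121; arXiv:1205.2052.

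\bibitem{Gorban2019} Gorban, A.N. New universal Lyapunov functions for non-linear reaction networks. \textbf{2019}, arXiv:1902.05351.

\bibitem{Mirkes} Mirkes, E.M. Universal Gorban's entropies: Geometric case study. \textbf{2020}, arXiv:2004.14249.

\bibitem{SiegelJohnston} Siegel, D.; Johnston, M.D. A stratum approach to global stability of complex balanced systems. \textbf{2010}, arXiv:1008.1622.

\bibitem{Craciun} Craciun, G. Toric differential inclusions and a proof of the global attractor conjecture. \textbf{2015}, arXiv:1501.02860.

\bibitem{Muller} M\"uller, S. A new decomposition of the graph Laplacian and the binomial structure of mass-action systems. \textbf{2022}, arXiv:2205.11210.

\bibitem{LK} Lostaglio, M.; Korzekwa, K. Continuous thermomajorization and a complete set of laws for Markovian thermal processes. \emph{Phys. Rev. A} \textbf{2022}, \emph{106}, 012426; arXiv:2111.12130.

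\bibitem{ZamesFalb} Zames, G.; Falb, P.L. Stability conditions for systems with monotone and slope-restricted nonlinearities. \emph{SIAM J. Control} \textbf{1968}, \emph{6}, 89--108.

\bibitem{Turner} Turner, M.C. Zames--Falb multipliers: don't panic. \textbf{2021}, arXiv:2106.15913.

\bibitem{WillemsBrockett} Willems, J.C.; Brockett, R.W. Some new rearrangement inequalities having application in stability analysis. \emph{IEEE Trans. Automat. Control} \textbf{1968}, \emph{13}, 539--549.

\bibitem{Rockafellar} Rockafellar, R.T. \emph{Convex Analysis}; Princeton University Press, 1970.

\bibitem{Bony} Bony, J.-M. Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier} \textbf{1969}, \emph{19}, 277--304.

\end{thebibliography}

\end{document}
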